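# A Short Convergence Proof for the Quasi-Newton Method for Composite Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng and Yao state that every accumulation point of their BFGS method for composite multiobjective optimization is Pareto stationary and Pareto optimal, provided the BFGS matrices are uniformly positive definite. We give a short proof, which also shows that the whole sequence converges. The matrices grow at most linearly, so if an accumulation point were not Pareto optimal, the $k$-th iteration would lower every objective by at least a fixed multiple of $1/(k+1)$. This is impossible because the harmonic series diverges. No multipliers, subdifferential calculus or continuity of the search direction are needed. A separate short argument removes the assumption of uniform positive definiteness.

## 1 Introduction

We study the composite multiobjective optimization problem (CMOP)

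$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^T, \tag{1}$$

whose objectives have the form

$$f_i=g_i+h_i,\qquad i=1,\dots,m. \tag{2}$$

Here $g_i:\mathbb R^n\to\mathbb R$ is strongly convex and of class $C^2$, and $h_i:\mathbb R^n\to\mathbb R$ is convex and possibly nonsmooth.

Descent methods treat such problems without fixing scalarization weights in advance. For smooth objectives they include the steepest descent method [5], Newton's method [4] and quasi-Newton methods [11, 14]. For (CMOP) there are proximal gradient [15], Newton-type [1] and proximal quasi-Newton methods [9].

Peng and Yao [10] proposed a BFGS method with Armijo line search for (CMOP). Their main result [10, Theorem 4.1] assumes a uniform positive lower bound on the BFGS matrices and a lower bound on the objective values. It asserts that all accumulation points are Pareto stationary and Pareto optimal, and that such points exist if the initial level set is bounded. The proof derives multiplier conditions for the direction subproblem, characterizes stationarity through its solution, invokes continuity of that solution, and passes to the limit in the line search. Jiang [6, Theorems 5.1 and 5.2] treats a nonmonotone variant, replaces the last step by a step length bound, and concludes that the whole sequence converges. That proof retains the first three steps. Both proofs treat the BFGS matrices as continuous functions of the current point, which is not established (see Remark 4.2).

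The purpose of this paper is to give a proof that needs none of these four steps. We compare the iterates directly with a point that would dominate them all. The ingredients have the following origins.

- Linear growth of the BFGS matrices underlies Powell's trace estimate [12].
- Powell [13] showed, for trust region methods, that linear growth of the model Hessians suffices for convergence. See [3] for unbounded model Hessians with one nonsmooth objective.
- Testing the model on a segment towards a better point, and bounding Armijo steps from below, are standard in composite minimization; see [7, 8].
- Strict convexity is also used in [6] to show that the accumulation point is unique.
- To remove the lower bound on the matrices we use the potential function of Byrd and Nocedal [2], whose analysis was carried over to smooth multiobjective problems with Wolfe steps by Prudente and Souza [14].

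The paper is arranged as follows. Section 2 fixes notation and definitions. Section 3 gives two elementary inequalities and recalls the algorithm. Section 4 proves the theorem of Peng and Yao (Theorem 4.1) and then removes its hypothesis on the matrices (Theorem 4.2). Section 5 concludes.

## 2 Preliminaries

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $f'(x;d)$ for the one-sided directional derivative.

Fix $\eta>0$ such that $\nabla^2g_i(x)\succeq\eta I$ for all $i$ and $x$. A finite convex function is continuous and has an affine minorant. Hence each $f_i$ is continuous and strictly convex, and $f_i(x)\to\infty$ as $\|x\|\to\infty$. In particular, $f_i$ is bounded below and has bounded level sets.

**Definition 2.1** [5] A point $\bar x$ is a *Pareto optimum* of (CMOP) if $F(x)\le F(\bar x)$ implies $F(x)=F(\bar x)$.

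**Definition 2.2** [15] A point $\bar x$ is *Pareto stationary* for (CMOP) if $\max_i f_i'(\bar x;d)\ge0$ for every $d\in\mathbb R^n$.

Every Pareto optimum is Pareto stationary. Indeed, if $f_i'(\bar x;d)<0$ for all $i$, then $F(\bar x+td)<F(\bar x)$ for small $t>0$.

## 3 The quasi-Newton method for (CMOP)

Given a point $x^k$ and symmetric positive definite matrices $B_1^k,\dots,B_m^k$, set

$$\theta_i^k(d)=\nabla g_i(x^k)^Td+\tfrac12d^TB_i^kd+h_i(x^k+d)-h_i(x^k). \tag{3}$$

The function $\max_i\theta_i^k$ is strongly convex and vanishes at $0$. It therefore has a unique minimizer $d^k$, and

$$\alpha_k:=\min_{d\in\mathbb R^n}\max_i\theta_i^k(d)=\max_i\theta_i^k(d^k)\le0. \tag{4}$$

**Lemma 3.1** (i) For all $z\in\mathbb R^n$ and $t\in(0,1]$,

$$\alpha_k\le\max_i\Big\{t\big(f_i(z)-f_i(x^k)\big)+\frac{t^2}{2}(z-x^k)^TB_i^k(z-x^k)\Big\}. \tag{5}$$

(ii) If $\lambda\in(0,1]$ and $\nabla^2g_i\preceq LI$ on the segment $[x^k,x^k+\lambda d^k]$, then

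$$f_i(x^k+\lambda d^k)-f_i(x^k)\le\lambda\alpha_k+\frac\lambda2\Big(\lambda L\|d^k\|^2-(d^k)^TB_i^kd^k\Big). \tag{6}$$

**Proof.** (i) Convexity of $g_i$ gives $\theta_i^k(d)\le f_i(x^k+d)-f_i(x^k)+\frac12d^TB_i^kd$. Take $d=t(z-x^k)$ and use convexity of $f_i$.

(ii) By Taylor's formula for $g_i$ and convexity of $h_i$, the left side is at most

$$\lambda\big[\nabla g_i(x^k)^Td^k+h_i(x^k+d^k)-h_i(x^k)\big]+\tfrac12\lambda^2L\|d^k\|^2.$$

By (3) and (4), the bracket is at most $\alpha_k-\frac12(d^k)^TB_i^kd^k$. $\square$

The method of Peng and Yao is the following.

**Algorithm 3.1** [10]

*Step 1.* Fix $\rho,\zeta\in(0,1)$, a point $x^0$ and symmetric positive definite matrices $B_1^0,\dots,B_m^0$. Put $k=0$.

*Step 2.* Find $d^k$ and $\alpha_k$ from (4).

*Step 3.* Stop if $d^k=0$.

*Step 4.* Let $\lambda_k$ be the largest $\lambda\in\{1,\zeta,\zeta^2,\dots\}$ such that

$$f_i(x^k+\lambda d^k)\le f_i(x^k)+\rho\lambda\alpha_k,\qquad i=1,\dots,m. \tag{7}$$

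*Step 5.* Put $s^k=\lambda_kd^k$, $x^{k+1}=x^k+s^k$, $y_i^k=\nabla g_i(x^{k+1})-\nabla g_i(x^k)$ and

$$B_i^{k+1}=B_i^k-\frac{B_i^ks^k(s^k)^TB_i^k}{(s^k)^TB_i^ks^k}+\frac{y_i^k(y_i^k)^T}{(s^k)^Ty_i^k}. \tag{8}$$

Increase $k$ by one and return to Step 2.

Everything below also holds if the trial steps start at $\zeta$ instead of $1$.

**Remark 3.1** (i) The algorithm is well defined. If $d^k\ne0$, the last term of (6) is negative for small $\lambda$. Since $\alpha_k\le\rho\alpha_k$, Step 4 terminates. Moreover,

$$y_i^k=G_i^ks^k,\qquad G_i^k:=\int_0^1\nabla^2g_i(x^k+\tau s^k)\,d\tau\succeq\eta I, \tag{9}$$

so $(s^k)^Ty_i^k>0$. By the Cauchy–Schwarz inequality, the first two terms of (8) form a positive semidefinite matrix whose kernel is spanned by $s^k$. The last term is positive semidefinite, and its quadratic form is positive at $s^k$. Thus $B_i^{k+1}$ is positive definite.

(ii) If the algorithm stops, then $\alpha_k=0$ and $x^k$ is a Pareto optimum. Otherwise, the midpoint $z$ of $x^k$ and a point dominating it would satisfy $F(z)<F(x^k)$, and (5) with small $t$ would give $\alpha_k<0$.

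## 4 Convergence analysis

Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.1. The hypothesis on the matrices in [10] is as follows.

**Condition 4.1** There is $\sigma>0$ such that $B_i^k\succeq\sigma I$ for all $i$ and $k$.

By (7), each sequence $\{f_i(x^k)\}$ is nonincreasing. Hence the points $x^k$ are bounded, and so are the points $x^k+(x^{k+1}-x^k)/\zeta$. Fix a closed ball containing all these points. Choose $L>0$ such that, for every $i$, we have $B_i^0\preceq LI$ and $\nabla^2g_i\preceq LI$ on this ball. Put

$$q_i^k=\frac{(d^k)^TB_i^kd^k}{\|d^k\|^2}.$$

The next lemma does not require Condition 4.1.

**Lemma 4.1** For every $k$:

(i) $\lambda_k\ge\zeta\min\{1,\,q_1^k/L,\dots,q_m^k/L\}$;

(ii) $B_i^k\preceq(k+1)LI$ for all $i$.

**Proof.** (i) If $\lambda_k<\zeta$, then $\lambda=\lambda_k/\zeta$ violates (7) for some $i$. The point $x^k+\lambda d^k$ lies in the ball, so (6) applies. Since $\alpha_k\le\rho\alpha_k$, the last term of (6) must be positive. Thus $\lambda>q_i^k/L$.

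(ii) Drop the indices in (9). The Cauchy–Schwarz inequality gives $(v^TGs)^2\le(v^TGv)(s^TGs)$ for all $v$, and therefore

$$\frac{yy^T}{s^Ty}\preceq G\preceq LI. \tag{10}$$

Now (8) yields $B_i^{k+1}\preceq B_i^k+LI$. $\square$

**Theorem 4.1** Under Condition 4.1, the sequence $\{x^k\}$ converges, and its limit is a Pareto optimum and a Pareto stationary point of (CMOP).

**Proof.** We claim that the set

$$S=\{x\in\mathbb R^n: F(x)\le F(x^k)\text{ for all }k\}$$

has at most one point. Suppose that it has two, and let $z$ be their midpoint. By strict convexity, there is $\delta>0$ such that

$$f_i(z)\le f_i(x^k)-\delta\qquad\text{for all }i\text{ and }k.$$

Choose $M\ge\delta$ with $L\|z-x^k\|^2\le M$ for all $k$. Apply (5) with $t=\delta/(M(k+1))$ and use Lemma 4.1(ii) to get

$$\alpha_k\le-t\delta+\frac{t^2}{2}M(k+1)=-\frac{\delta^2}{2M(k+1)}.$$

Summing (7) over $k$, we obtain

$$\frac{\rho\delta^2}{2M}\sum_{k=0}^\infty\frac{\lambda_k}{k+1}\le f_1(x^0)-\inf f_1<\infty. \tag{11}$$

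But Lemma 4.1(i) and Condition 4.1 give $\lambda_k\ge\zeta\min\{1,\sigma/L\}$, so the series diverges. This proves the claim.

Since $F$ is continuous and $\{F(x^k)\}$ is nonincreasing, every accumulation point of $\{x^k\}$ lies in $S$. The bounded sequence $\{x^k\}$ therefore converges to a point $\bar x$, and $S=\{\bar x\}$. Any $x$ with $F(x)\le F(\bar x)$ also lies in $S$, and so equals $\bar x$. Hence $\bar x$ is a Pareto optimum, and consequently it is Pareto stationary. $\square$

**Remark 4.1** (i) Theorem 4.1 contains both parts of [10, Theorem 4.1]. The two boundedness hypotheses made there hold automatically, as noted in Section 2. The self-scaling and Huang updates named in the abstract of [10] do not occur in its algorithm or its theorem, and we do not treat them.

(ii) The proof also works when the $h_i$ are proper, lower semicontinuous and convex, provided $F(x^0)$ is finite. Lower semicontinuity suffices for (4) to have a solution and for the accumulation points to lie in $S$.

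**Remark 4.2** Some upper control on the matrices, such as Lemma 4.1(ii), is needed in addition to Condition 4.1. Take $m=n=1$, $g_1(x)=x^2/2$, $h_1=0$ and $x^0=1$, and use $B_1^k=2^{k+2}$ in place of (8). Condition 4.1 holds, but $x^{k+1}=(1-\lambda_k2^{-k-2})x^k$. Thus $x^k\ge1/2$ for all $k$, and the limit is not stationary.

In [10, Lemma 3.5] and [6, Theorem 2.4], this control comes from regarding $B_i^k$ as the value at $x^k$ of a continuous matrix function. Formula (8) depends on all earlier iterates and does not by itself provide such a function. The proof above makes no assumption of this kind.

The proof of the theorem of [10] is complete. We now show that its remaining hypothesis can be omitted.

**Theorem 4.2** The conclusion of Theorem 4.1 holds without Condition 4.1.

**Proof.** Condition 4.1 was used only to show that the series in (11) diverges. We prove this directly, using the function of [2],

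$$\psi(A)=\operatorname{tr}A-\ln\det A.$$

It is positive on positive definite matrices, because $r-\ln r>0$ for all $r>0$.

Fix $i$ and $k$, drop these indices, and write $B^+$ for $B_i^{k+1}$. Note that $q=s^TBs/\|s\|^2$. By (8), (10) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}B^+=\operatorname{tr}B-\frac{\|Bs\|^2}{s^TBs}+\frac{\|y\|^2}{s^Ty}\le\operatorname{tr}B-q+L.$$

Next, $B^{-1}B^+=I+UV^T$ for the $n\times2$ matrices $U=[-s,\ B^{-1}y]$ and $V=[Bs/(s^TBs),\ y/(s^Ty)]$. The identity $\det(I+UV^T)=\det(I_2+V^TU)$ and (9) give

$$\frac{\det B^+}{\det B}=\frac{s^Ty}{s^TBs}\ge\frac\eta q.$$

With $r_i^k=q_i^k/L$, these two estimates yield

$$r_i^k-\ln r_i^k\le\psi(B_i^k/L)-\psi(B_i^{k+1}/L)+1+\ln(L/\eta). \tag{12}$$

Since $r-\ln r\ge\max\{0,-\ln r\}$, Lemma 4.1(i) implies $\ln(\zeta/\lambda_k)\le\sum_i(r_i^k-\ln r_i^k)$. Summing (12) over $i$ and over $k<N$, we get

$$\sum_{k=0}^{N-1}\ln\frac{\zeta}{\lambda_k}\le\sum_{i=1}^m\psi(B_i^0/L)+Nm\big(1+\ln(L/\eta)\big).$$

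Hence there is $c>0$ such that $\lambda_0\cdots\lambda_{N-1}\ge c^N$ for all $N\ge1$. As every $\lambda_k\le1$, it follows that $\lambda_N\cdots\lambda_{2N-1}\ge c^{2N}$. By the arithmetic–geometric mean inequality,

$$\sum_{k=N}^{2N-1}\frac{\lambda_k}{k+1}\ge\frac1{2N}\sum_{k=N}^{2N-1}\lambda_k\ge\frac{c^2}{2}\qquad\text{for all }N\ge1.$$

So the series in (11) diverges. $\square$

## 5 Conclusion

First, the convergence theorem of Peng and Yao follows from a lower bound on the Armijo steps, a linear upper bound on the BFGS matrices, and the divergence of the harmonic series. Second, the single fact that only one point lies in all the level sets of the iterates gives convergence of the whole sequence, Pareto optimality and Pareto stationarity together. Third, the argument needs the steps to be bounded below only in geometric mean, which the BFGS update guarantees. The method therefore converges to a Pareto optimum of (CMOP) from every starting point and for all positive definite initial matrices.
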